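# MINIMAX RATES FOR EMPIRICAL BAYES ESTIMATION IN LEBESGUE EXPONENTIAL FAMILIES WITH UNKNOWN DISCONTINUITIES

Claude

*Autonomous unpublished manuscript*

Empirical Bayes estimation of $\omega$ under squared error loss is studied for the densities $u_0(x)w(x)C(\omega)e^{\omega x}$ when the factor $w$ is unknown, as well as the prior. The prior is supported in a known compact interval interior to the natural parameter space. The function $\log w$ is a pure jump function with total variation at most a fixed constant. Its jumps $y_j$ may lie at a dense set of unknown points, and $\sum|y_j|^\gamma\le M$ for some $\gamma$ in $[0,1)$. Put $r_n=\{M^3/(n\log n)^{1-\gamma}\}^{2/(2+\gamma)}$, and suppose that $M\ge1$ and $r_n\le n^{-\varepsilon}$.

Under a condition on $u_0$ that requires no continuity, the minimax regret is shown to be $r_n$ up to powers of $\log n$. One estimator attains this for all $\gamma$ and $M$. For normal $u_0$ and $r_n\ge n^{-1+\varepsilon}$, the exact order is $r_n(\log n/\log\log n)^{(4-\gamma)/(4+2\gamma)}$. For normal $u_0$ and a bounded number of jumps it is $n^{-1}(\log n/\log\log n)^2$, the same as when there are none. At $\gamma=1$ the minimax regret does not tend to zero.

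## 1. Introduction.

In the empirical Bayes (EB) problem of Robbins [12], $n$ earlier repetitions of a decision problem are used in place of an unknown prior. The excess of the risk over the Bayes risk is the *regret*, and a procedure whose regret tends to zero is *asymptotically optimal* (a.o.).

Consider squared error loss estimation of $\omega$ in a family of densities $u(x)C(\omega)e^{\omega x}$, with $\omega$ in a bounded interval. Singh [13] showed that the carrier $u$ need not be continuous. Under boundedness and integrability conditions he obtained regret $O(n^{-\delta})$ with $\delta$ arbitrarily near $\frac25$, even for a step function $u$ with infinitely many jumps. In [14] he brought $\delta$ arbitrarily near 1. For the normal family the minimax regret is now known to have order $n^{-1}(\log n/\log\log n)^2$. The lower bound is due to Polyanskiy and Wu [11] and the upper bound to Chen and Wu [5].

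In all this work $u$ is known. The estimator of [13] weights each past observation by $1/u$, so it needs the position and size of every jump. But a common source of jumps is selective reporting, and then they are not known. Suppose an observation $x$ from a family with carrier $u_0$ is recorded with probability proportional to $w(x)$. The recorded observations then come from the family with carrier $u_0w$, under a reweighted prior, and the posterior mean is unchanged.

Step functions $w$ were used in this way by Hedges [7] and by Dear and Begg [6], with a normal prior. Andrews and Kasy [1] identify $w$ from replications or from varying standard errors. Chen, Guan, van Zwet and Ignatiadis [4] allow a nonparametric prior, and assume that $w$ is constant on a set specified in advance. We know of no regret bounds for the case in which the prior, the positions of the jumps and their sizes are all unknown.

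The purpose of this paper is to show that the discontinuities need not be known, and to find what ignorance of them costs. Theorems 4.1 and 5.1 determine the minimax regret up to powers of $\log n$ for every $u_0$ satisfying condition (A) of Section 2. With at most $s$ jumps, $1\le s\le n^{1/3-\varepsilon}$, it is $s^3/n$. With jumps in a fixed ball of $\ell^\gamma$, $0<\gamma<1$, it is $n^{-2(1-\gamma)/(2+\gamma)}$. In the second case there may be no interval at all on which $w$ is constant. For normal $u_0$, Theorems 6.1 and 6.2 give the following orders, exact up to constant factors.

| Jumps of $\log w$ (of bounded total variation) | Minimax regret |
|---|---|
| at most $s$, with $s$ fixed | $n^{-1}(\log n/\log\log n)^2$ |
| at most $s$, with $n^{\varepsilon}\le s\le n^{1/3-\varepsilon}$ | $s^3/(n\log\log n)$ |
| in a fixed ball of $\ell^\gamma$, $0<\gamma<1$ | $(n\log n)^{-\frac{2(1-\gamma)}{2+\gamma}}(\log n/\log\log n)^{\frac{4-\gamma}{4+2\gamma}}$ |

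Several ideas are borrowed. The comparison of adjacent short intervals is Singh's [13]. The use of characteristic functions to gain a logarithmic factor against sparse contamination comes from work on the empirical null, by Cai and Jin [3] and Kotekal and Gao [8] among others. Lower bounds by matching moments go back at least to [10]. Here the matching is done for one infinitesimal increment of a log likelihood ratio at a time, which lets random jumps imitate a smooth change of the prior. The polynomial inequality in Section 6 is from [5].

The model is as follows. Let $u_0\ge0$ be a known measurable function, not zero a.e. Let $\alpha<\beta$ be known interior points of $\{\omega:\int u_0e^{\omega x}dx<\infty\}$. Given $\omega$, the observation $X$ has density $u_0(x)w(x)C(\omega)e^{\omega x}$, where

$$\log w(x)=\text{const}+\sum_j y_j\,[x_j\le x]. \tag{1.1}$$

Brackets denote indicators, the $x_j$ are distinct, and the $y_j$ are nonzero. Fix $V>0$. For $0\le\gamma<1$ and $M\ge1$, let $\mathscr W(\gamma,M)$ be the class of such $w$ with

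$$\sum_j|y_j|\le V,\qquad \sum_j|y_j|^\gamma\le M. \tag{1.2}$$

Thus $\mathscr W(0,M)$ consists of step functions with at most $M$ jumps. The number $M$ may depend on $n$. The prior $G$ is any distribution on $[\alpha,\beta]$.

## 2. The empirical Bayes problem.

Let $\mathscr F$ be the class of functions $g(x)=\int e^{\omega x}dH(\omega)$ with $H$ a probability on $[\alpha,\beta]$, and put $\psi_g=g'/g$. After a constant is absorbed in $w$, the marginal density of $X$ is

$$p=u_0wf,\qquad f\in\mathscr F,$$

and the Bayes estimator is $\psi_f$. Every probability density of this form arises from some $G$.

An EB estimator $\psi_n$ is based on independent past observations $X_1,\dots,X_n$ from $p$. If $R_n$ is its risk in the next problem and $R(G)$ is the Bayes risk, then

$$R_n-R(G)=\mathbb E\int(\psi_n-\psi_f)^2p. \tag{2.1}$$

The minimax regret $\mathscr R_n(\gamma,M)$ is the infimum over $\psi_n$ of the supremum of (2.1) over all $G$ and all $w\in\mathscr W(\gamma,M)$. We allow randomized estimators, since averaging over the randomization cannot increase (2.1).

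Throughout,

$$L=\log n,\quad K=\frac{L}{\log L},\quad q=\frac{2+\gamma}3,\quad r_n=\Big\{\frac{M^3}{(nL)^{1-\gamma}}\Big\}^{2/(2+\gamma)}. \tag{2.2}$$

Note that $(nL)^{1-q}r_n^{q/2}=M$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and the positive constants $c_0,c_1,\dots$, depend only on $u_0,\alpha,\beta,V,\gamma$ and on the number $\varepsilon>0$ where it occurs. All assertions are for $n$ beyond a bound depending on the same quantities.

Let $c=|\alpha|\vee|\beta|$ and $g\in\mathscr F$. On the real line, $|\psi_g|\le c$ and $e^{-c|x|}\le g(x)\le e^{c|x|}$. If $|\operatorname{Im}z|\le1/c$, then $\operatorname{Re}g(z)\ge g(\operatorname{Re}z)\cos1$. Hence

$$\psi_g\text{ is analytic and }|\psi_g|\le2c\text{ on }|\operatorname{Im}z|\le1/c. \tag{2.3}$$

Since $\int u_0f\asymp1$ and $\sup w\le e^V\inf w$, we have $w\asymp1$. Since $\alpha$ and $\beta$ are interior points, it follows that

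$$P[|X|>t]\lesssim e^{-c_1t}. \tag{2.4}$$

The general upper bound uses the following condition.

**(A)** There is a $\kappa>0$ such that almost every $x$ lies in a closed interval of length $\kappa$ on which $u_0\ge\kappa u_0(x)$ a.e.

## 3. The proposed estimators.

On a short interval where $w$ has no appreciable jump, $f$ determines how the observations divide between the two halves. For each candidate $g$ we find the finest scale at which this prediction fails on a substantial fraction of the intervals. That scale measures how many jumps $g$ would need in order to explain the data, and we choose a candidate that needs few.

Let $\lambda=L^{-3}$. The *cells* are the intervals $J=[i\lambda,(i+1)\lambda)$ that meet $[-2L^2,2L^2]$. There are at most $5L^5$ of them. Let $u_J$ be the essential infimum of $u_0$ on $J$. Independently retain each $X_l\in J$ with probability $u_J/u_0(X_l)$. Retained observations have subdensity $u_Jwf$ on $J$. Put $\pi_J=u_J\int_Jwf$, and let $N_I$ be the number of retained observations in an interval $I\subseteq J$.

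If $I$ has left and right halves $I^-$ and $I^+$, and $g$ is a positive function, define

$$\theta_I(g)=\frac{\int_{I^+}g-\int_{I^-}g}{\int_Ig}=\tanh\Big(\frac12\log\frac{\int_{I^+}g}{\int_{I^-}g}\Big). \tag{3.1}$$

The second form shows that

$$|\theta_I(g_1)-\theta_I(g_2)|\le\tfrac12\operatorname{osc}_I\log(g_1/g_2), \tag{3.2}$$

where $\operatorname{osc}_I$ is the supremum minus the infimum on $I$.

Let $m_0=\lceil L^5\rceil$. For each integer $m$ in $[m_0,n]$, divide $J$ into $m$ equal *blocks* $I$. For a retained $X_l\in I^\pm$ put $\xi_l=\pm1$. With $T_I=(N_I\log m/8)^{1/2}$, define for $g\in\mathscr F$

$$Z_I(g)=\int_0^1\operatorname{Re}\prod_l\Big\{1+\mathrm it\frac{T_I}{N_I}\big(\xi_l-\theta_I(g)\big)\Big\}dt,\qquad S_{J,m}(g)=\frac1m\sum_I\{1-Z_I(g)\}. \tag{3.3}$$

The product is over the retained observations in $I$, and an empty product is 1. Let $m_J(g)$ be the largest $m\in[m_0,n]$ with $S_{J,m}(g)>\frac1{10}$, or 0 if there is none. Finally put

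$$\phi_{J,\gamma}(m)=m\{L(N_J/m+L^2)\}^{-\gamma/2},\qquad \Lambda_\gamma(g)=\sum_J\phi_{J,\gamma}(m_J(g)), \tag{3.4}$$

with $\phi_{J,\gamma}(0)=0$. The proposed estimator is

$$\psi_{n,\gamma}=\psi_{\hat f},\qquad\text{where }\hat f\text{ minimizes }\Lambda_\gamma\text{ over }\mathscr F. \tag{3.5}$$

The criterion takes finitely many values and depends on the data through finitely many counts. So a minimizer exists, and no question of measurability arises. The estimator uses neither $M$ nor $V$. In particular $\psi_{n,0}$, which minimizes $\sum_Jm_J(g)$, uses no information about $w$.

## 4. An upper bound for the regret.

Let $\chi(z)=1-(\sin z)/z$, with $\chi(0)=0$. Then $0\le\chi(z)\le2\wedge|z|$, and $\chi(z)\ge\frac12$ for $|z|\ge2$. Put $d_I(g)=\theta_I(wf)-\theta_I(g)$.

**LEMMA 4.1.** *There is an event $\mathscr E$ of probability at least $1-1/n$ on which every cell count or block count $N$ satisfies $|N-\mathbb EN|\le\frac12\mathbb EN+L^2$, and*

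$$\Big|S_{J,m}(g)-\frac1m\sum_I\chi\big(T_Id_I(g)\big)\Big|\le\frac1{20} \tag{4.1}$$

*for all cells $J$, all $m\in[m_0,n]$ and all $g\in\mathscr F$.*

PROOF. By Bernstein's inequality, each of the $O(L^5n^2)$ count inequalities fails with probability at most $2e^{-L^2/5}$.

Fix $J,m,g$ and condition on the block counts. The signs are then independent, and those in $I$ have mean $\theta_I(wf)$. So the $Z_I(g)$ are independent, and

$$|Z_I(g)|\le(1+4T_I^2/N_I^2)^{N_I/2}\le m^{1/4}.$$

By Hoeffding's inequality, $S_{J,m}(g)$ is within $\frac1{100}$ of its conditional mean except with probability $2\exp(-c_2m^{1/2})$.

The conditional mean of the product in (3.3) is $(1+\mathrm itT_Id_I/N_I)^{N_I}$, where $d_I=d_I(g)$. For real $y$ we have $|\log(1+\mathrm iy)-\mathrm iy|\le y^2/2$. Since $|d_I|\le2$, this mean differs from $e^{\mathrm itT_Id_I}$ by at most

$$m^{d_I^2/16}-1\le m^{1/4}|d_I|.$$

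By (3.2), $\sum_I|d_I|\le V/2+c\lambda$. Hence the conditional mean of $S_{J,m}(g)$ is within $O(m^{-3/4})$ of $m^{-1}\sum_I\chi(T_Id_I)$, uniformly in $g$.

It remains to make the probability bound uniform in $g$. Expand $\psi_g$ in powers of $c(x-x_J)$, where $x_J$ is the left end of $J$. By (2.3) the coefficients are bounded by $2c$, and the remainder after degree $\lceil L\rceil$ is at most $n^{-3}$ on $J$. Round the coefficients up to this degree to multiples of $n^{-3}$. This divides $\mathscr F$ into $\exp(O(L^2))$ classes, in each of which the functions $\psi_g$ differ by at most $n^{-2}$ on $J$. By (3.2), so do the numbers $\theta_I(g)$.

The derivative of $Z_I$ with respect to $\theta_I$ is at most $T_Im^{1/4}\le n$ in modulus. So $S_{J,m}$ and its conditional mean vary by at most $1/n$ in a class. Since $m^{1/2}\ge L^{5/2}$, a union bound over $J$, $m$ and one member of each class completes the proof. □

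The function $wf$ varies by a bounded factor on a cell. Thus $\mathbb EN_I\asymp n\pi_J/m$, and on $\mathscr E$

$$N_I\lesssim N_J/m+L^2,\qquad\text{and}\qquad N_I\gtrsim n\pi_J/m\ \text{ if }\ n\pi_J\ge mL^3. \tag{4.2}$$

The next lemma shows that the true $f$ needs few jumps.

**LEMMA 4.2.** *On $\mathscr E$, $\phi_{J,\gamma}(m_J(f))\lesssim\sum_{x_j\in J}|y_j|^\gamma$ for every cell $J$. Hence $\Lambda_\gamma(f)\lesssim M$.*

PROOF. Suppose $m=m_J(f)>0$, and let $T=\max_IT_I$ for this $m$. By (3.2), $|d_I(f)|\le\sum_{x_j\in I}|y_j|$. Therefore (4.1) gives

$$\frac m{20}\le\sum_I\chi(T_Id_I(f))\le2\sum_{x_j\in J}(1\wedge T|y_j|)\le2T^\gamma\sum_{x_j\in J}|y_j|^\gamma .$$

By (4.2), $T^2\lesssim L(N_J/m+L^2)$. □

Conversely, a candidate that also needs few jumps has nearly the right Bayes estimator.

**LEMMA 4.3.** *On $\mathscr E$ the following holds for all $g\in\mathscr F$ and all cells $J$. If $\delta_J=\inf_J|\psi_g-\psi_f|$ and $m=1+\max\{m_0,m_J(f),m_J(g)\}$, then*

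$$\pi_J\lambda^2\delta_J^2\lesssim\frac{m^3}{n\log m}. \tag{4.3}$$

PROOF. This is immediate if $n\pi_J<mL^3$ or $\delta_J=0$, so suppose otherwise. Then $m\le n$, and both $S_{J,m}(f)$ and $S_{J,m}(g)$ are at most $\frac1{10}$. By (4.1), the fraction of blocks with $|T_Id_I|\ge2$ is at most $\frac3{10}$ for each of $f$ and $g$. So some block $I$ has

$$|\theta_I(g)-\theta_I(f)|\le4/T_I. \tag{4.4}$$

The continuous function $(\log g/f)'$ has constant sign on $J$. Suppose it is at least $\delta_J$; in the other case interchange $f$ and $g$. Let $x_0$ be the midpoint of $I$ and $a=g(x_0)/f(x_0)$. Then $\int_{I^-}g\le a\int_{I^-}f$. Since $f$ varies by a factor less than 2 on $I$, Jensen's inequality gives

$$\int_{I^+}g\ge a\int_{I^+}e^{\delta_J(x-x_0)}f\ge a\,e^{\delta_J\lambda/(8m)}\int_{I^+}f.$$

Thus the logarithms in (3.1) for $g$ and $f$ differ by at least $\delta_J\lambda/(8m)$. Both $|\theta_I(f)|$ and $|\theta_I(g)|$ are below $\frac12$, so (4.4) yields $\delta_J\lambda/m\lesssim1/T_I$. Finally, $T_I^2\gtrsim n\pi_J(\log m)/m$ by (4.2). □

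We can now prove the first main result.

**THEOREM 4.1.** *Let* (A) *hold. For every $\gamma\in[0,1)$, uniformly in $M\ge1$, $w\in\mathscr W(\gamma,M)$ and $G$, the estimator $\psi_{n,0}$ satisfies*

$$R_n-R(G)\lesssim(\log n)^{30}\,r_n. \tag{4.5}$$

PROOF. Work on $\mathscr E$, and put $m_*=(M^2n^\gamma)^{1/(2+\gamma)}$, so that $m_*^3/n\le Lr_n$. If $m=m_J(f)>0$, Lemma 4.2 gives $m\lesssim M(L^3n/m)^{\gamma/2}$, whence $m\lesssim Lm_*$. Consequently

$$\sum_Jm_J(\hat f)\le\sum_Jm_J(f)\lesssim L^6m_*.$$

Let $\Delta=\psi_{\hat f}-\psi_f$ and $\delta_J=\inf_J|\Delta|$. By Lemma 4.3, every cell satisfies $(\pi_J/\lambda)\delta_J^2\lesssim L^{28}r_n$.

We may take $\kappa\le1\wedge(2c)^{-1}$ in (A). Let $|x|\le L^2$, and let $U$ be the interval that (A) assigns to $x$. Each cell $J\subseteq U$ has $\pi_J/\lambda\gtrsim p(x)$. Hence

$$p(x)\max_{J\subseteq U}\delta_J^2\lesssim L^{28}r_n. \tag{4.6}$$

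By (2.3), the Taylor polynomial $Q$ of $\Delta$ at $x$ of degree $k=\lceil2L\rceil$ is within $O(1/n)$ of $\Delta$ on $U$. Markov's polynomial inequality gives $\sup_U|Q'|\le(2k^2/\kappa)\sup_U|Q|$. Every point of $U$ is within $2\lambda$ of all points of some cell in $U$, so

$$\sup_U|Q|\le\max_{J\subseteq U}\delta_J+O(1/n)+(4\lambda k^2/\kappa)\sup_U|Q|.$$

Since $\lambda k^2\to0$, this and (4.6) give $p(x)\Delta^2(x)\lesssim L^{28}r_n+p(x)/n^2$.

Integrate over $|x|\le L^2$. Since $|\Delta|\le2c$, the remaining $x$ contribute $O(1/n)$ to (2.1) by (2.4), and so does the complement of $\mathscr E$. As $1/n\le Lr_n$, (4.5) follows. □

EXAMPLE 4.1. Condition (A) holds for the normal carrier $e^{-x^2/2}$: take the interval that starts at $x$ and extends toward the origin. It holds for the gamma carriers $x^\tau[x>0]$, $\tau\ge0$, and for every other nondecreasing carrier on a half-line $(a,\infty)$: extend to the right. It is preserved when $u_0$ is multiplied by any measurable function bounded away from 0 and $\infty$.

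EXAMPLE 4.2. Singh's step carrier ([13], Example 4.3) equals $i+1$ on $(i,i+1]$ for $i\ge0$, with $\beta<0$. Take $u_0=[x>0]$ and treat all the steps as unknown. Here $\log w$ has infinite total variation. However, the proofs in this section use only (2.4), a bound on the variation over unit intervals, and the jumps that lie in cells. There are $O(L^2)$ such jumps. So $\psi_{n,0}$ has regret $O((\log n)^{35}/n)$.

## 5. A lower bound and the best possible rate.

We show that random jumps can conceal a smooth change of $f$. The first lemma is a differentiation formula for Poisson distributions. Let $\Pi(z)$ be the Poisson distribution with mean $\mu(1+z)$, regarded as an element of $\ell^1$.

**LEMMA 5.1.** *Let $k\ge1$ be an integer and $T\ge4k$. There is a finitely supported signed measure $\sigma$ on $[-k/T,k/T]$, with total mass 0 and total variation at most $T$, such that $\int|z|^\gamma d|\sigma|\lesssim T^{1-\gamma}$ and, for all $\mu\ge0$,*

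$$\Big\|\Pi'(0)-\int\Pi\,d\sigma\Big\|_1\le T\Big(\frac{2e\mu k}{T^2}\Big)^{(k+1)/2}. \tag{5.1}$$

PROOF. Let $t_j=(2j-1)\pi/(2k)$ and $a_j=(-1)^{j+1}/\{4k\sin^2(t_j/2)\}$ for $1\le j\le2k$. M. Riesz's interpolation formula ([15], Chapter X) states that $\sum|a_j|=k$, and that $\tau'(0)=\sum a_j\tau(t_j)$ for every trigonometric polynomial $\tau$ of degree at most $k$.

Put $b=k/T$, and let $\sigma$ place mass $a_j/b$ at $b\sin t_j$. Taking $\tau(t)=Q(b\sin t)$ shows that $\int Q\,d\sigma=Q'(0)$ for all polynomials $Q$ of degree at most $k$. In particular $\sigma$ has total mass 0. Since $|\sin t_j|\le2\sin(t_j/2)$ and $\gamma<1$,

$$\int|z|^\gamma d|\sigma|\lesssim\frac{b^{\gamma-1}}k\sum_j\sin^{\gamma-2}(t_j/2)\lesssim b^{\gamma-1}k^{1-\gamma}=T^{1-\gamma}.$$

The Poisson probabilities satisfy

$$\sum_l\Pi_l(z+t)\Pi_l(z+t')/\Pi_l(z)=\exp\{\mu tt'/(1+z)\}.$$

Differentiate $j$ times in each of $t$ and $t'$ at 0, and apply the Cauchy–Schwarz inequality. This gives

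$$\|\Pi^{(j)}(z)\|_1^2\le j!\,(2\mu)^j\qquad(|z|\le\tfrac12). \tag{5.2}$$

Hence on $[-b,b]$ the Taylor polynomial of $\Pi$ of degree $k$ has error at most

$$(2\mu b^2)^{(k+1)/2}\{(k+1)!\}^{-1/2}\le(2e\mu k/T^2)^{(k+1)/2}.$$

Integrating against $\sigma$ gives (5.1). □

For the next lemma, let $f_0$ and $f_1$ be positive multiples of members of $\mathscr F$ such that $p_0=u_0f_0$ is a probability density. Put $h=\log(f_1/f_0)$. Let $D$ be a bounded interval, partitioned into finitely many intervals $U$, and put $P_U=\int_Up_0$ and $v_U=\int_U|h'|$. All of these may depend on $n$.

**LEMMA 5.2.** *There is a constant $c_0$ such that, if*

$$\int_{D^c}u_0(f_0+f_1)\le n^{-2},\qquad\sup_D|h|\le1,\qquad\sum_Uv_U\le L^{-3} \tag{5.3}$$

*and*

$$\sum_U\{(nLP_U)^{1-q}v_U^q+v_U^\gamma\}\le c_0M, \tag{5.4}$$

*then $\mathscr R_n(\gamma,M)\gtrsim\int_D(h')^2p_0$. This remains true if $f$ is known to be proportional to one of $f_0$ and $f_1$.*

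PROOF. *Step 1: two random carriers.* Let $k=\lceil L\rceil$, $d\nu=100np_0\,dx$ and $m_U=1+\lfloor(nLP_Uv_U^2)^{1/3}\rfloor$. Divide each $U$ into at most $2m_U$ *pieces* $I=[a_I,b_I)$ with

$$\int_Ip_0\le P_U/m_U,\qquad v_I:=\int_I|h'|\le v_U/m_U.$$

For a piece $I\subseteq U$ define, in this proof only,

$$T_I=4k^2+(200e^7knP_U/m_U)^{1/2}.$$

Then $2e^7k\nu(I)\le T_I^2\le n^2$. By the choice of $m_U$,

$$\sum_I(v_I^\gamma+v_IT_I^{1-\gamma})\lesssim\sum_U\{(nLP_U)^{1-q}v_U^q+v_U^\gamma+k^2v_U\}\lesssim c_0M+L^{-1}. \tag{5.5}$$

Let $\sigma_I$ be the measure of Lemma 5.1 for $k$ and $T_I$.

Take a finite grid in $D$ containing the ends of all pieces. Its mesh will be made small with $n$ fixed. For a grid point $z_r$ interior to a piece $I$, let $A_r=[z_r,b_I)$, and let $\eta_r$ be the increment of $h$ from the preceding grid point to $z_r$. Let $\bar h$ equal $h(a_I)$ on each $I$, and continue it as a constant on each side of $D$. As the mesh tends to 0,

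$$\tilde h(x)=\bar h(x)+\sum_r\eta_r[x\in A_r]$$

tends to $h$ uniformly on $D$.

Let $\zeta_r^0$ and $\zeta_r^1$ be random variables, all independent, whose laws are $(\eta_r\sigma_I)^+$ and $(\eta_r\sigma_I)^-$ respectively, each completed to a probability by an atom at 0. The difference of the two laws is $\eta_r\sigma_I$, because $\sigma_I$ has total mass 0. Define

$$w_0(x)=e^{\bar h(x)}\prod_r(1+\zeta_r^0)^{[x\in A_r]},\qquad w_1(x)=\prod_r(1+\zeta_r^1)^{[x\in A_r]}.$$

*Step 2: the carriers usually lie in the class.* The jumps of $\bar h$ are bounded by the $v_I$. Each nonzero $\zeta_r^i$ contributes two jumps of size at most $2|\zeta_r^i|$ to $\log w_i$. By subadditivity and Lemma 5.1, the expected sum of the $\gamma$th powers of the jump sizes is at most a constant times (5.5). The expected total variation is $O(k\sum v_U)=o(1)$. So, for small $c_0$, with probability at least $0.9$,

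$$w_i\in\mathscr W(\gamma,M)\quad\text{and}\quad|\log w_i|\le2. \tag{5.6}$$

*Step 3: the two models cannot be distinguished.* Let $\mathbf P_i$ be the law of the point process which, given $w_i$, is Poisson with intensity $100n\,u_0f_iw_i$. We claim that $\|\mathbf P_0-\mathbf P_1\|_1=O(1/n)$ when the mesh is small.

By (5.3), points outside $D$ occur with probability $O(1/n)$. On $D$, replacing $f_1=f_0e^h$ by $f_0e^{\tilde h}$ changes $\mathbf P_1$ by an amount that tends to 0 with the mesh. After this replacement, both intensities are $e^{\bar h}d\nu$ multiplied by one factor on each $A_r$. The factor is $1+\zeta_r^0$ in one model and $e^{\eta_r}(1+\zeta_r^1)$ in the other. We exchange these factors one at a time.

Consider the exchange at $A_r\subseteq I$, and condition on all other factors. Let $\mu$ be the mass of the intensity on $A_r$ without the $r$th factor. Only the law of the number of points in $A_r$ is affected by the exchange. It changes by

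$$\mathbb E\,\Pi\big(e^{\eta_r}(1+\zeta_r^1)-1\big)-\mathbb E\,\Pi(\zeta_r^0)=\eta_r\Big\{\Pi'(0)-\int\Pi\,d\sigma_I\Big\}+O\big(\eta_r^2T_I(1+\mu)\big) \tag{5.7}$$

in $\ell^1$. To see this, add and subtract $\mathbb E\,\Pi(\zeta_r^1)$, and use (5.2) and $P[\zeta_r^1\ne0]\le|\eta_r|T_I$.

Now $\mu\le e^2\nu(I)\exp(\sum|\zeta_{r'}|)$, where the sum is over the other variables currently in use on $I$. Since $k|\zeta_{r'}|\le k^2/T_I\le1$,

$$\mathbb E\exp\Big(k\sum|\zeta_{r'}|\Big)\le\prod_{r'}(1+2k^2|\eta_{r'}|)\le e^{2k^2L^{-3}}\le2.$$

Thus $\mathbb E\mu^j\le2(e^2\nu(I))^j$ for $0\le j\le k$. By (5.1), the main term of (5.7) has expected norm at most $2|\eta_r|T_Ie^{-2(k+1)}\le2|\eta_r|/n$. The sum of the remainders tends to 0 with the mesh, since $\sum\eta_r^2$ does. This proves the claim.

*Step 4: reduction to testing.* Under (5.6) the total intensity is at least $2n$. With probability $1-o(1)$ we can therefore select $n$ of the points at random. They form a sample from the density proportional to $u_0f_iw_i$, and this density is $\gtrsim p_0$ on $D$.

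Apply to this sample an EB estimator whose maximal regret is $\mathscr R$. Decide for whichever of $\psi_{f_0}$ and $\psi_{f_1}$ is nearer to the estimate in $L^2(D,p_0)$. Their squared distance is $d^2=\int_D(h')^2p_0$. So each error probability is at most $0.1+o(1)+O(\mathscr R/d^2)$. By Step 3 the two error probabilities add to at least $1-o(1)$. Hence $\mathscr R\gtrsim d^2$. □

**THEOREM 5.1.** *Let $u_0$ be arbitrary. Suppose that $r_n\le n^{-\varepsilon}$, and that $M\ge L^2$ if $\gamma=0$. Then*

$$\mathscr R_n(\gamma,M)\gtrsim r_n,$$

*even if $G$ is known to be degenerate.*

PROOF. Let $f_0$ be proportional to $e^{(\alpha+\beta)x/2}$, and let $f_1=f_0e^{tx}$ with $t=c_3r_n^{1/2}$. Let $D$ be a symmetric interval with integer ends whose length is a large multiple of $L$, divided into unit intervals $U$. Then $v_U=t$, and (5.3) follows from (2.4).

Also by (2.4), $\sum P_U^{1-q}\lesssim1$. So the left side of (5.4) is $O(c_3^qM+Lt^\gamma)$, and $Lt^\gamma=o(M)$ by hypothesis. For small $c_3$, Lemma 5.2 applies and gives $\mathscr R_n\gtrsim t^2$. □

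If $\gamma=0$ and $M<L^2$, the usual two-point argument, with constant $w$ and two degenerate priors at distance $n^{-1/2}$, gives $\mathscr R_n\gtrsim1/n\ge L^{-5}r_n$. Thus, *whenever* (A) *holds and $r_n\le n^{-\varepsilon}$, the minimax regret is $r_n$ up to powers of $\log n$, and $\psi_{n,0}$ attains it in this sense.*

## 6. Exact orders in the normal family.

In this section $u_0(x)=e^{-x^2/2}$, and $\|\cdot\|$ is the norm of $L^2(dx)$. For $g\in\mathscr F$ put

$$F=(\psi_g-\psi_f)(u_0f)^{1/2},\qquad Y=\|F\|+1/n.$$

Since $w\asymp1$, the loss $\int(\psi_g-\psi_f)^2p$ is of order $\|F\|^2$. On any interval $U$ of length $\ell$,

$$\int_UF^2\le2\ell\inf_UF^2+2\ell^2\int_U(F')^2. \tag{6.1}$$

The following lemma is proved by the method of Chen and Wu ([5], Lemmas 9 and 10). We give the argument because our weight differs from theirs.

**LEMMA 6.1.** *Uniformly in $f,g\in\mathscr F$, $\ \|F'\|+\|xF\|\lesssim K^{1/2}Y$ and $\sup F^2\lesssim K^{1/2}Y^2$.*

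PROOF. Write $F=EW^{1/2}$, with $E=g'f-gf'$ and $W=u_0/(g^2f)$. Then $-(\log W)'=x+b(x)$ with $|b|\le3c$. Let $Q_j$ be the orthonormal polynomials for $W$, with positive leading coefficients, and let $a_j=\langle xQ_j,Q_{j-1}\rangle_W>0$. For $l<j$, integration by parts gives

$$\langle Q_j',Q_l\rangle_W=a_j[l=j-1]+\langle bQ_j,Q_l\rangle_W. \tag{6.2}$$

For $l=j-1$ the left side is $j/a_j$, by comparison of leading coefficients. So $a_j\le j^{1/2}+3c$.

For $j\le k$, the last terms in (6.2) form a matrix of Hilbert–Schmidt norm at most $3ck^{1/2}$, by Bessel's inequality. Also $|\langle xQ_j,Q_j\rangle_W|\le3c$, because $\langle(x+b)Q_j,Q_j\rangle_W=2\langle Q_j',Q_j\rangle_W=0$. With the three-term recurrence, these facts give

$$\|Q'\|_W+\|xQ\|_W\lesssim k^{1/2}\|Q\|_W \tag{6.3}$$

for every polynomial $Q$ of degree at most $k$.

Let $Q$ be the Taylor polynomial of $E$ at 0 of degree $k=\lceil3K\rceil$. We have $|E^{(j)}(x)|\le(2c)^{j+1}e^{2c|x|}$ and $W\le e^{-x^2/2+3c|x|}$. Hence the $W$-norms of $(1+|x|)(E-Q)$ and $E'-Q'$ are at most $(c_4/k)^{k/2}\le1/n$. Since $F'=\{E'-\frac12(x+b)E\}W^{1/2}$, the first assertion follows from (6.3). The second follows from $\sup F^2\le2\|F\|\,\|F'\|$. □

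**THEOREM 6.1.** *Let $u_0$ be normal, $0\le\gamma<1$ and $n^{-1+\varepsilon}\le r_n\le n^{-\varepsilon}$. Then*

$$\mathscr R_n(\gamma,M)\asymp r_n\Big(\frac{\log n}{\log\log n}\Big)^{(4-\gamma)/(4+2\gamma)}, \tag{6.4}$$

*and $\psi_{n,\gamma}$ attains this order.*

PROOF. The exponent in (6.4) equals $1/q-1/2$.

*Upper bound.* Work on $\mathscr E$ and take $g=\hat f$. By Lemma 4.2, $\Lambda_\gamma(g)\le\Lambda_\gamma(f)\lesssim M$. With $\delta_J$ and $m$ as in Lemma 4.3, put $a_J=(nL\pi_J\lambda^2\delta_J^2)^{1/3}$. Call $J$ *active* if $a_J\ge n^{\varepsilon/10}$.

For an active cell, (4.3) first gives $m\gtrsim a_JL^{-1/3}$, so that $\log m\gtrsim L$. Used again, it gives $m\gtrsim a_J$. Since $m_0=o(a_J)$, it follows that $m_J(f)\vee m_J(g)\gtrsim a_J$. Moreover $n\pi_J\gtrsim a_J^3$, so $N_J/a_J+L^2\lesssim n\pi_J/a_J$. As $\phi_{J,\gamma}$ is increasing,

$$\phi_{J,\gamma}(m_J(f))+\phi_{J,\gamma}(m_J(g))\gtrsim a_J^{1+\gamma/2}(nL\pi_J)^{-\gamma/2}=(nL\pi_J)^{1-q}(\lambda\delta_J)^q.$$

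Summing over the active cells gives

$$\sum_{J\text{ active}}\pi_J^{1-q}(\lambda\delta_J)^q\lesssim M(nL)^{q-1}=r_n^{q/2}. \tag{6.5}$$

Let $F_J=\inf_J|F|$. On each cell $u_0f\asymp\pi_J/\lambda\lesssim1$, so $F_J^2\lesssim\delta_J^2\pi_J/\lambda$. Since $q/2\ge1-q$, this gives $\lambda F_J^q\lesssim\pi_J^{1-q}(\lambda\delta_J)^q$. On an inactive cell it gives $F_J^2\lesssim L^8n^{3\varepsilon/10-1}\le n^{-\varepsilon/2}r_n$. Together with (6.5), these bounds yield $\sum_J\lambda F_J^q\lesssim r_n^{q/2}$.

By (6.1),

$$\|F\|^2\le2\sum_J\lambda F_J^2+2\lambda^2\|F'\|^2+L^{-4}\|xF\|^2.$$

By Lemma 6.1 the last two terms are $o(Y^2)$, and $F_J\lesssim K^{1/4}Y$. Therefore

$$Y^2\lesssim(K^{1/4}Y)^{2-q}r_n^{q/2}+n^{-2},$$

which implies $Y^2\lesssim K^{1/q-1/2}r_n$. The complement of $\mathscr E$ contributes $O(1/n)$ to the regret.

*Lower bound.* We apply Lemma 5.2 with $h'$ concentrated on an interval of length about $K^{-1/2}$. Let $j$ be the largest odd integer not exceeding $\varepsilon K/36$. Put $A^2=64/(1-q)$ and $\rho=Aj^{-1/2}$. With $\mathcal T_j$ the Chebyshev polynomial, define the polynomial

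$$B(x)=\Big\{\frac\rho x\,\mathcal T_j\Big(\frac x{j\rho}\Big)\Big\}^2.$$

We have $|\mathcal T_j(y)|=|\sin(j\arcsin y)|$ for $|y|\le1$, and $|\mathcal T_j(y)|\le|2y|^j\le e^{jy^2}$ otherwise. Hence

$$B(x)\le(1\wedge\rho^2/x^2)e^{2x^2/A^2}\ \text{ for all }x,\qquad B(x)\ge4/\pi^2\ \text{ for }|x|\le\rho. \tag{6.6}$$

Let $\eta=(\beta-\alpha)/(2j)$ and $z(x)=(e^{\eta x}-1)/\eta$. Then

$$\int_0^{z(x)}B=\sum_{l=0}^{2j-1}e_le^{l\eta x}=E_+(x)-E_-(x),$$

where $E_+$ and $-E_-$ collect the positive and the negative terms. The absolute values of the coefficients of $\mathcal T_j$ sum to at most $3^j$. So $\sum|e_l|\le(c_5j)^{2j}\le L^{2j}\le n^{\varepsilon/18}$.

Put $t=c_6\rho^{-1/q}r_n^{1/2}$, which is at most $n^{-\varepsilon/3}$, and

$$f_0=a\,e^{\alpha x}(1+tE_-),\qquad f_1=a\,e^{\alpha x}(1+tE_+),$$

where $a$ makes $u_0f_0$ a probability density. Both functions are positive multiples of members of $\mathscr F$. Let $D$ be the union of the $O(L)$ intervals $U_i=[i\rho,(i+1)\rho)$ that meet $[-3L^{1/2},3L^{1/2}]$.

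On $D$ the functions $E_\pm$ and $E_\pm'$ are at most $n^{\varepsilon/12}$. So there $|h|$ and $|h'|$ are $O(n^{-\varepsilon/4})$, and

$$h'(x)=tB(z(x))e^{\eta x}+O(t^{3/2}). \tag{6.7}$$

Together with the normal tail bound, this verifies (5.3). Also $\sum v_U^\gamma=o(M)$; when $\gamma=0$ this holds because $M^3\ge n^\varepsilon$.

Uniformly on $D$, $e^{\eta x}\to1$ and $z(x)/x\to1$. By (6.6) and (6.7),

$$v_{U_i}\lesssim t\rho(1+|i|)^{-2}e^{16(i\rho)^2/A^2}+t^{3/2},\qquad P_{U_i}\lesssim\rho e^{-(i\rho)^2/4}.$$

By the choice of $A$, and since $2q>1$,

$$\sum_U(nLP_U)^{1-q}v_U^q\lesssim(nL)^{1-q}\rho t^q=c_6^qM.$$

Thus (5.4) holds for small $c_6$. For $|x|\le\rho/2$ we have $h'\gtrsim t$ and $p_0\gtrsim1$. Lemma 5.2 now gives $\mathscr R_n\gtrsim t^2\rho\asymp K^{1/q-1/2}r_n$. □

The last theorem shows that a bounded number of unknown jumps costs only a constant factor. Its estimator differs from (3.5).

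**THEOREM 6.2.** *Let $u_0$ be normal and let $s\ge1$ be a fixed integer. Then, with constants that also depend on $s$,*

$$\mathscr R_n(0,s)\asymp\frac1n\Big(\frac{\log n}{\log\log n}\Big)^2.$$

PROOF. The lower bound holds already for constant $w$, by Theorem 1 and Lemma 5 of [11] and a translation of the parameter interval.

For the upper bound, group all the observations into bins: the cells, and one bin for the rest of the line. Let $\mathscr P$ be the set of vectors of bin probabilities allowed by the model. For nonnegative vectors put $d_H^2(a,a')=\sum(\sqrt{a_i}-\sqrt{a_i'})^2$.

We use the theorem of Le Cam [9] and Birgé [2] in the following form. Suppose $d\ge1$, and suppose each $d_H$-ball in $\mathscr P$ of radius $\eta\ge(d/n)^{1/2}$ can be divided into $e^d$ sets of diameter at most $\eta/2$. Then some estimator with values in $\mathscr P$ has $\mathbb Ed_H^2\lesssim d/n$, uniformly over $\mathscr P$. We verify the hypothesis with $d\asymp K$.

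Replace $f$ by its Taylor polynomial at 0 of a suitable even degree $k\asymp K$. This polynomial is positive, as are the even Taylor polynomials of $e^x$. The replacement moves the vector of bin masses by at most $1/n$ in $d_H$. Once the cells containing jumps are specified, the new vector lies in a linear space of dimension at most $(s+1)(k+2)$. There are at most $(5L^5+1)^s=e^{O(K)}$ such spaces.

Consider the approximating vectors that come from one ball and lie in one space. They are within $3\eta$ of one of their number, say $a^0$. The function

$$\Phi(v)=\sum_i\frac{v_i^2}{a_i^0+|v_i|}$$

is even and convex, and $\Phi(a-a^0)\le4d_H^2(a,a^0)\le36\eta^2$.

Let $0<\vartheta\le\frac14$. By comparison of volumes, the symmetric convex body $\{\Phi\le36\eta^2\}$ in this space can be divided into $(5/\vartheta^2)^{O(K)}$ parts, in each of which all differences $v$ satisfy $\Phi(v)\le36\vartheta^2\eta^2$. Let $a-a^0$ and $a'-a^0$ lie in one part. Treating separately the coordinates with $a_i+a_i'\ge\vartheta a_i^0$ and the others gives

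$$d_H^2(a,a')\le(2/\vartheta)\Phi(a-a')+4\vartheta\,d_H^2(a,a^0)\le108\vartheta\eta^2.$$

A small fixed $\vartheta$ verifies the hypothesis.

We thus obtain an estimate $u_0\tilde wg$ in the model whose vector of bin probabilities is at distance $d_H$ from the true one, with $\mathbb Ed_H^2\lesssim K/n$. Use $\psi_g$ as the EB estimator. It suffices to show that

$$\|F\|^2\lesssim Kd_H^2+n^{-2}. \tag{6.8}$$

Cover $[-c_7K^{1/2},c_7K^{1/2}]$ by consecutive intervals $U$ of a common length $\ell$. Take $\ell$ between $\frac12c_8K^{-1/2}$ and $c_8K^{-1/2}$, and such that each third of each $U$ is a union of cells. On each $U$, $u_0f$ varies by a bounded factor.

Suppose $U$ contains no jump of $w$ or $\tilde w$, and let $\delta=\inf_U|\psi_g-\psi_f|$. The ratios of estimated to true probability for the first and the last third of $U$ differ by a factor at least $e^{\delta\ell/3}$. One of these ratios therefore has a logarithm of modulus at least $\delta\ell/6$. Merging bins does not increase $d_H$, so the cells in $U$ contribute $\gtrsim\ell^3\inf_UF^2$ to $d_H^2$.

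At most $2s$ intervals $U$ contain a jump, and on these we bound $F^2$ by Lemma 6.1. Outside the covered range, $F^2\le x^2F^2/(c_7^2K)$. Hence (6.1) and Lemma 6.1 give

$$\|F\|^2\le O(\ell^{-2}d_H^2)+c_9(sc_8+c_8^2+c_7^{-2})Y^2,$$

where $c_9$ does not depend on $c_7$ or $c_8$. Taking $c_7$ large and $c_8$ small proves (6.8). □

## 7. Remarks.

The restriction $\gamma<1$ is necessary for any uniform rate. Let $f_0\propto e^{\alpha x}+e^{\beta x}$ and $f_1\propto e^{\alpha x}+e^{t+\beta x}$, with $t=V\wedge1$. Then $\log(f_1/f_0)$ is monotone with total variation $t$. It is therefore a uniform limit of step functions $\log w$ that satisfy (1.2) with $\gamma=1$. The models $(f_0,w)$ and $(f_1,1)$ have arbitrarily close marginal densities, while their Bayes estimators stay a fixed distance apart. So $\mathscr R_n(1,M)$ is bounded away from zero, for every $u_0$.

Asymptotic optimality at each fixed $G$ and $w$ does survive at $\gamma=1$, under (A). Use Singh's estimator with weights $1/u_0$ and a bandwidth $b\to0$ such that $nb^3\to\infty$. At almost every $x$ with $u_0(x)>0$, the carrier $u_0$ is essentially bounded below near $x$, and the jump function $\log w$ has derivative zero. At such an $x$, the two weighted counts estimate $\int_x^{x+b}wf$ and $\int_{x+b}^{x+2b}wf$ with relative error $O_P((nb)^{-1/2})=o_P(b)$. The logarithm of their ratio, divided by $b$, thus tends to $\psi_f(x)$ in probability. Since the estimator is truncated to $[\alpha,\beta]$, its regret tends to zero by bounded convergence.

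Several questions remain. The power 30 in (4.5) has not been optimized, and exact logarithmic factors are obtained only for normal $u_0$. Even there, they are not determined when the number of jumps tends to infinity more slowly than every power of $n$. The random carriers of Section 5 are not monotone, so the lower bounds there and in Theorem 6.1 do not cover the case where $w$ is known to be monotone. Finally, we have not given efficient algorithms for the estimators.
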